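# Nearest Neighbor Finding Without an Index: A Dimension Threshold for Ordered Partitions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how fast exact nearest neighbors can be found when memory holds only the $n$ training samples, in a well-chosen order. The dimension $d$ is fixed, and the training and test samples are independent draws from one distribution on the unit cube. Suppose first that this distribution is uniform and that the table is ordered by recursive median splits along a fixed sequence of axes. For $d=1$ the cost is known to be about $\log\log n$ probes. We prove that $\log^* n+O(1)$ expected probes are necessary and sufficient for $d=2$, and that $O(1)$ suffice for $d\ge3$. Both bounds are attained by the $k$-d tree order. In the plane, constant expected time on any such table requires an index of $\Omega(n)$ bits. The same holds in every dimension if the axes are used one after another, as in the ordered partition of Kim and Park. We then give a table of another kind, with $O(1)$ extra words, in which $k$ nearest neighbors are found in expected time $O(k\int f^2)$ for every unknown density $f$ and every fixed $d$. The time bounds assume unit-cost rounding and word operations.**

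*Index Terms*—**Implicit data structure, interpolation search, $k$-d tree, $k$ nearest neighbors, lower bounds, ordered partition.**

## I. Introduction

A nearest neighbor rule is costly in two ways: it keeps every training sample, and it searches them for every test sample. The usual remedy for the second cost, an index, adds to the first.

Friedman *et al.* [1] searched the $k$-d tree in logarithmic expected time. A balanced $k$-d tree can be kept in an array without pointers, but its search still descends from the root. Bentley [2] searched upward from a leaf that is already known. Bazzani and Dasgupta [3] recently gave rigorous bounds for the standard search.

Bentley *et al.* [4] reached constant expected time for nearly uniform samples with a directory of equal-sized buckets. Devroye [5] studied how bucket methods depend on the density $f$, and showed the central role of $\int f^2$.

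Kim and Park [6] divided the samples into groups of equal count, one axis after another. They argued that, for uniform samples, a search visits a constant number of nodes, and that a hash lookup at each node makes the time constant too. Equal counts raise a question that buckets do not. The address of every group is known in advance, so the partition is merely an ordering of the samples, and only the lookup tables need further storage. Can they be dropped?

For $d=1$ they cannot. Interpolation search in a sorted table of uniform keys takes about $\log\log n$ probes [7], [8], and Yao and Yao [7] proved this optimal.

For tables in arbitrary order, Fiat and Naor [9] and Bender *et al.* [10] obtained constant-time *membership* tests by encoding information in the order of the keys. For *nearest neighbors* among arbitrary planar points, Chan and Chen [11] obtained time $O(\log^{1.71}n)$ without an index. We know of no earlier constant bound for exact nearest neighbor search without an index, even for uniform samples.

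This correspondence answers the question in every fixed dimension. For uniform training and test samples, and the best fixed sequence of splitting axes, the expected number of probes needed to find a nearest neighbor is as follows.

| Dimension | Expected probes | Source |
|---|---|---|
| $d=1$ | $\Theta(\log\log n)$ | [7], [8] |
| $d=2$ | $\log^* n+O(1)$ | Theorems 1 and 2 |
| $d\ge3$ | $O(1)$ | Theorem 1 |

As a function of $n$, the search thus becomes easier as the dimension grows. The lower bounds persist in the presence of an index: in the plane, $n/s$ additional bits still leave $\log^* s-O(1)$ probes. If we give up median splits, however, the directory can be hidden in the order of the samples. This yields constant expected time, with $O(1)$ extra words, for every unknown square-integrable density on the unit cube (Theorem 3).

The threshold arises as follows. The median of $m$ uniform samples misses the middle of their cell by a fraction $m^{-1/2}$ of its side, which is $m^{1/d-1/2}$ times the spacing of the samples. For $d\ge3$ these errors are summable over the levels of the tree, so the address of a point can be guessed from its coordinates. For $d=2$ every level contributes equally. Ajtai *et al.* [12] found the same threshold in optimal matching. We show that, in the plane, one probe replaces the number of uncertain levels by its logarithm, and that no probe can do much better.

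Section II describes the search, and Section III proves the upper and lower bounds. Section IV treats unknown densities and concludes.

## II. Search Procedure

The training samples lie in $[0,1]^d$ and are stored in a table $A[1..n]$, one per entry. Reading an entry is a *probe*. A search must return the $k\le n$ samples nearest to a test sample $q$ in Euclidean distance, so it must probe each of them. It may use scratch memory but keeps nothing between searches.

In time bounds we charge one unit for real arithmetic, for comparisons, for rounding to an $O(\log n)$-bit integer, and for the usual operations on such integers. These include finding the highest or lowest set bit and interleaving the bits of $d$ integers. Implied constants depend only on $d$. Logarithms are binary, and $\log^* n$ is the number of logarithms needed to bring $n$ down to at most 1. We ignore ties, which have probability zero.

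*Preprocessing:* Let $h=\lfloor\log(n+1)\rfloor$ and $\beta(y)=\lfloor y(n+1)/2^h\rfloor$. Consider a complete binary tree of height $h$. For $0\le z<2^{h-t}$, the $z$th node of height $t$ owns the positions strictly between $\beta(z2^t)$ and $\beta((z+1)2^t)$. The difference $M$ of these two numbers is the *weight* of the node, which therefore owns $M-1$ positions. If $a$ and $b$ are the weights of its sons, then

$$2^t\le M\le2^{t+1},\qquad a+b=M,\qquad |a-b|\le1 .$$

A *schedule* is a sequence of axes $j_h,\dots,j_1$, chosen independently of the samples. Starting at the root, each node of height $t\ge1$ ranks its samples along axis $j_t$. It gives the first $a-1$ to its left son, keeps the next as its *pivot*, and gives the rest to its right son. Repeated selection builds the table in $O(n\log n)$ time. We call the table an *ordered partition*.

Two schedules are of particular interest.

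- The *cyclic* schedule, $j_t\equiv t\pmod d$, gives the balanced $k$-d tree.
- The *block* schedule consists of one run of each axis, with lengths differing by at most one. It gives the partition of [6] with about $n^{1/d}$ groups per axis, except that boundary samples are kept as pivots.

The *cell* of the root is the unit cube. The pivot of a node cuts its cell, perpendicularly to axis $j_t$, into the cells of the sons. Each face of a cell is fixed by the lowest ancestor at which the path turned the corresponding way on the corresponding axis. Hence the cell of any node can be read in at most $2d$ probes and constant time.

The *nominal cell* of a node is the cell it would have if every cut were made exactly in the middle. Let GUESS$(y,t)$ be the node of height $t$ whose nominal cell contains $y$. If $y$ lies outside the unit cube, we first replace it by the closest point of the cube. GUESS interleaves binary digits of the coordinates and makes no probes.

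For example, take seven samples in the square $[0,8]^2$, used here in place of the unit square. The cyclic schedule may produce the table

$$(2,2),\ (1,5),\ (3,7),\ (4,4),\ (5,1),\ (7,3),\ (6,6).$$

The node owning only position 3 has nominal cell $[0,4]\times[4,8]$. Its cell $[0,4]\times[5,8]$ is read from $A[4]$ and $A[2]$.

*Searching:* We use the cyclic schedule. The first step finds the leaf whose cell contains $q$. To *descend* means to follow $q$ down the tree, reading one pivot per level.

```
procedure LOCATE(q);   { d ≥ 3 }
begin
   t ← 0;
   while q is not in the cell of GUESS(q, t) do t ← t + 1;
   descend from GUESS(q, t)
end;
```

For $d=2$, put $H_0=h$ and $H_{i+1}=\lceil8\log H_i\rceil$. Let $T$ be the first index with $H_T\le H_*$, where $H_*$ is a large constant. Then $T\le\log^* n+O(1)$, and $H_{i+1}\le H_i/2$ for $i<T$.

```
procedure LOCATE(q);   { d = 2 }
begin
   y[0] ← q;
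   for i ← 0 to T − 1 do
      begin
         x ← pivot of GUESS(y[i], 1);
         y[i+1] ← y[i] + q − x
      end;
   i ← T;
   while q is not in the cell of GUESS(y[i], H[i]) do i ← i − 1;
   descend from GUESS(y[i], H[i])
end;
```

The second step, EXPAND, is a bottom-up search in the manner of [2]. Put $\ell_t=2^{(t-h)/d}$. The sides of a nominal cell of height $t$ are within a factor two of $\ell_t$. Let $g$ be the least positive integer with $2^{g+1}\ge k$. For $i=0,1,\dots$, stage $i$ does the following, with $\rho=2^i\ell_g$ and with $Q$ the open cube of half-side $\rho$ centered at $q$.

1. Climb from the height-$g$ node containing $q$ until the cell contains $Q\cap[0,1]^d$.
2. From there, visit every node of height at least $g$ whose cell meets $Q$. Read the pivots of these nodes, and all samples of those of height $g$.
3. If at least $k$ of the samples read are closer than $\rho$ to $q$, select the nearest $k$ and stop.

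Every sample in $Q$ is read, so the answer is always correct.

## III. Performance Analysis

Throughout this section the $n$ training samples and $q$ are independent and uniform on $[0,1]^d$.

**Theorem 1.** *With the cyclic schedule and no index, the search of Section II finds the $k$ nearest neighbors with*

- *$O(k)$ expected probes and time if $d\ge3$;*
- *$\log^* n+O(k)$ expected probes and $O(\log^* n+k)$ expected time if $d=2$.*

**Theorem 2.** *Let $2\le s\le n$. Consider any algorithm, possibly randomized, that finds the nearest neighbor in an ordered partition. Allow it unlimited computation and free access to an index of $\lceil n/s\rceil$ bits, which may be any function of the training samples. Its expected number of probes is at least*

- *(a) $\log^* s-O(1)$ if $d=2$, for every schedule;*
- *(b) $\frac12\log\log s-O(1)$ for the block schedule, in every fixed dimension.*

The choice $s=n$ covers algorithms without an index. In both cases, a bounded expected number of probes forces $s=O(1)$, that is, an index of $\Omega(n)$ bits.

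### A. The Shape of a Cell

For an internal node, let $\theta$ be the fraction of its cell that goes to the left son. We use two standard properties of uniform order statistics, applied inductively from the root.

- Given all pivots above height $t$, the nodes of height $t$ hold independent uniform samples from their cells.
- The variables $\theta$ of different nodes are independent, and each has the beta distribution with parameters $a,b$.

At height $t$ the density of $\theta$ is $O(2^{t/2})$. Since $\theta$ is the $a$th smallest of $M-1$ uniform variables, Hoeffding's inequality gives

$$\Pr[\,|\theta-\tfrac12|>x\,]\le2\exp(-2^tx^2). \tag{1}$$

Let $\varphi$ be $\theta$ or $1-\theta$. The formulas for beta moments give

$$E[(2\varphi)^p]=1+O(2^{-t}) \tag{2}$$

for $p=1,2$, for $p=-1$ if $t\ge2$, and for $p=-2$ if $t\ge3$.

Fix a node of height $t$. Each side of its cell, and also its volume, equals the nominal value times a product $\Pi$ of independent factors $2\varphi$ from distinct heights above $t$. Sides on different axes are independent. By (2), $E[\Pi^p]=O(1)$ for $p=1,2$, for $p=-1$ if $t\ge1$, and for $p=-2$ if $t\ge2$. Moreover,

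$$E|\Pi-1|\le\bigl(E[\Pi^2]-2E[\Pi]+1\bigr)^{1/2}=O(2^{-t/2}). \tag{3}$$

Finally, let $u$ be a descendant of $v$. On each axis, the distance from the lower face of $v$ to that of $u$ is a sum of side lengths. There is one term for each right turn on that axis along the path from $v$ to $u$, namely the side of the left son that is passed over. We call this the *side sum* of $u$ relative to $v$. The same formula holds for nominal cells.

### B. Upper Bounds

**Lemma 1.** *For $d\ge3$, LOCATE takes $O(1)$ expected time.*

*Proof.* Fix a node of height $t$. Apply (3) to its own sides and to its side sums relative to the root. The expected distance between any of its faces and the corresponding nominal face is

$$O\Bigl(\sum_{t'\ge t}\ell_{t'}2^{-t'/2}\Bigr)=O\Bigl(\ell_t2^{-t/2}\sum_{i\ge0}2^{i(1/d-1/2)}\Bigr)=O(\ell_t2^{-t/2}),$$

because $d\ge3$. The part of the nominal cell that lies outside the cell therefore has expected volume $O(\ell_t^d2^{-t/2})$. There are $\ell_t^{-d}$ nodes of height $t$, so the test at height $t$ fails with probability $O(2^{-t/2})$. If the loop stops at height $t$, the total time is $O(1+t)$. The expectation of this is bounded. ∎

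**Lemma 2.** *For $d=2$, LOCATE makes $T+O(1)$ expected probes and takes $O(T+1)$ expected time.*

*Proof.* Let $v_i$ be the node of height $H_i$ whose cell contains $q$. Let $\bar q$ be the center of the nominal cell of the leaf whose cell contains $q$. Thus $\bar q$ lies in the nominal cell of every $v_i$. Say that guess $i$ is *right* if $y_i$ lies in the nominal cell of $v_i$. Guess 0 is right.

Fix $i<T$, and write $H=H_i$ and $r=\lceil4\log H\rceil$. Call a node $v$ of height $H$ *regular* if

$$|\theta-\tfrac12|\le(H+t)2^{-t/2}$$

at every node of height $t>r$ that is $v$, an ancestor of $v$, or a descendant of $v$. By (1), a fixed $v$ is irregular with probability $O(2^He^{-H^2})$. The volume of its cell has $L^2$ norm $O(2^{H-h})$. By the Cauchy–Schwarz inequality and a sum over the $2^{h-H}$ choices of $v$, the node $v_i$ is irregular with probability $O(H^{-2})$.

Suppose that $v_i$ is regular. For a node of height $t\in[r,H]$ in its subtree, the product $\Pi$ of each side is $1+O(H2^{-t/2})$. Since $\ell_t=2^{t/2}\ell_0$, each side is within $O(H\ell_0)$ of its nominal value. Side sums relative to $v_i$ are therefore within $O(H^2\ell_0)$ of their nominal values. Cells and nominal cells of height $r$ in this subtree have diameter $O(\ell_r)=O(H^2\ell_0)$.

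Let $\delta$ be the lower corner of the cell of $v_i$ minus that of its nominal cell. For every descendant $u$ of $v_i$ of height $r$, we have shown that

$$|x-y-\delta|=O(H^2\ell_0)\quad\text{for }x\text{ in the cell of }u\text{ and }y\text{ in its nominal cell.} \tag{4}$$

If guess $i$ is right, then (4) applies to the pair $(x,y_i)$, where $x$ is the pivot just read. It also applies to $(q,\bar q)$. Hence

$$|y_{i+1}-\bar q|=|(q-\bar q)-(x-y_i)|=O(H^2\ell_0).$$

So guess $i+1$ is right unless $\bar q$ is within $O(H^2\ell_0)$ of the boundary of the nominal cell of $v_{i+1}$. The fraction of leaves for which this happens is $O(H^22^{-H_{i+1}/2})=O(H^{-2})$. Each leaf contains $q$ with probability $O(2^{-h})$, so this event also has probability $O(H^{-2})$.

Consequently, guess $i+1$ is wrong with probability $O(\sum_{l\le i}H_l^{-2})=O(H_i^{-2})$. The while loop can stop at an index $i<T$ only if guess $i+1$ is wrong. If it stops at $i$, the loop and the descent together cost $O(1+T-i+H_i)=O(H_i)$. Their expected cost is thus $O(H_T+\sum_{i<T}H_i^{-1})=O(1)$. The for loop makes exactly $T$ probes. ∎

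**Lemma 3.** *EXPAND takes $O(k)$ expected time.*

*Proof.* Consider the cost of stage $i$, whether or not the stage is reached. For $t\ge g$, let $K_t$ be the number of nodes of height $t$ whose cells meet $Q$ but do not contain $q$. If the climb ends at a height $t>g$, then $K_{t-1}\ge1$. The cost of the stage is therefore

$$O\Bigl(2^g(1+K_g)+\sum_{t\ge g}(t-g+1)K_t\Bigr). \tag{5}$$

Let the cell of a node $u$ of height $t$ have sides $\sigma_1\ell_t,\dots,\sigma_d\ell_t$, and put $\lambda=\rho/\ell_t$. If this cell meets $Q$, it occupies at least the fraction

$$\omega_u=4^{-d}\prod_j(1+\lambda/\sigma_j)^{-1}$$

of the cube of half-side $2\rho$ centered at $q$. Cells of equal height do not overlap, so $\sum\omega_u\le1$, where the sum is over the nodes counted by $K_t$. The Cauchy–Schwarz inequality then gives $K_t^2\le\sum\omega_u^{-1}$.

The points $q$ for which $u$ is counted have volume at most $\ell_t^d\bigl(\prod_j(\sigma_j+2\lambda)-\prod_j\sigma_j\bigr)$. Summing over the $\ell_t^{-d}$ nodes gives

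$$E[K_t^2]\le4^d\max_uE\Bigl[\Bigl(\prod_j(\sigma_j+2\lambda)-\prod_j\sigma_j\Bigr)\prod_j(1+\lambda/\sigma_j)\Bigr]=O(\lambda+\lambda^{2d}).$$

The last step holds because, in every monomial, $\lambda$ has degree between 1 and $2d$ and each of the independent variables $\sigma_j$ has degree $-1$, $0$ or $1$.

Since $\lambda=2^{i-(t-g)/d}$, we obtain $\|K_t\|_2=O(2^{di}2^{-(t-g)/(2d)})$. Hence (5) has $L^2$ norm $O(2^{g+di})$.

Stage $i\ge1$ is reached only if fewer than $k$ samples lie within $\rho/2$ of $q$. This is impossible if $\rho/2>\sqrt d$. Otherwise, given $q$, the number of such samples is binomial with mean $\Omega(2^{g+di})$, while $k\le2^{g+1}$. The Chernoff bound shows that the stage is reached with probability $O(\exp(-\Omega(2^{di})))$. By the Cauchy–Schwarz inequality, the expected costs of the stages sum to $O(2^g)=O(k)$. ∎

Lemmas 1–3 prove Theorem 1.

### C. Lower Bounds

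We first study a simpler game on a single node of height $H$. The node holds independent uniform samples from its cell, which we rescale to the unit cube. One of these samples, $X$, is chosen uniformly. An algorithm is told the coordinates of $X$ and wins if it probes the entry holding $X$.

Let $\pi(H,T)$ be the supremum of the winning probability with $T$ probes, over all nodes of height $H$ and all algorithms. Averaging over random choices shows that deterministic algorithms suffice. Clearly $\pi(H,0)=0$.

**Lemma 4.** *Let $H$ exceed a large constant $H_*$. Then*

$$\pi(H,T)\le\pi(g,T-1)+O(H^{-1/8})$$

*in each of the following cases:*

- *(a) $d=2$ and $g=\lfloor\frac12\log H\rfloor$;*
- *(b) $j_1=\dots=j_H$ and $g=\lfloor H/4\rfloor$.*

*Proof.* Let $W$ be the descendant of height $g$ that owns $X$. It is undefined if $X$ is a pivot above height $g$, which has probability at most $2^{-g}$. The first probe is a function of $X$. Let $w(X)$ be the node of height $g$ that owns the probed position, or any node of that height if there is none.

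Condition on $W$, on the pivots above height $g$, and on the contents of the other nodes of height $g$. What remains is an instance of the game on $W$. Simulate the algorithm in this instance, answering probes outside $W$ from the conditioning, and give up if the first probe falls in $W$. The simulation makes at most $T-1$ probes. Therefore

$$\pi(H,T)\le2^{-g}+\sup\Pr[W=w(X)]+\pi(g,T-1),$$

where the supremum is over nodes and functions $w(\cdot)$. It remains to show that $\Pr[W=w(X)]=O(H^{-1/8})$.

*Case (b).* The node is sorted along one axis. Let $\xi$ be the coordinate of $X$ on this axis. Given $X$, the number of samples before it is binomial with parameters $M-2$ and $\xi$, so each value has probability $O((2^H\xi(1-\xi))^{-1/2})$. The node $w(X)$ owns fewer than $2^{g+1}$ positions. Integration over $\xi$ gives $O(2^{g-H/2})=O(2^{-H/4})$.

*Case (a).* We proceed in three steps.

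*Step 1: many levels matter.* For $g\le t\le H$, let $D_t$ be the number of heights in $(g,t]$ that use axis 1 minus the number that use axis 2. Since $D_g=0$, the quantity $|D_t|$ increases in at least half of the steps. At such a step, axis $j_t$ holds the majority in $(g,t]$. At least half of these steps use the same axis, say axis 1.

Let $c_t$ count the heights in $(g,t]$ that use axis 1. Discard the lowest of these heights. We are left with a set $I$ of at least $H/5$ heights that use axis 1 and satisfy

$$c_t\ge(t-g)/2. \tag{6}$$

For a node $w$ of height $g$, let $J\subseteq I$ consist of the heights at which the path to $w$ turns in the direction opposite to its next turn on axis 1. Call $w$ *good* if $|J|\ge H/20$. For a uniformly chosen $w$, the events $t\in J$ are independent and have probability $1/2$. A given $w$ equals $W$ with probability at most $4\cdot2^{g-H}$. Hence $W$ is defined but not good with probability $e^{-\Omega(H)}$.

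*Step 2: reduction to a fixed point.* Let $C_w$ be the cell of $w$. Given $W=w$ and $C_w$, the point $X$ is uniform in $C_w$. So the density of $X$ at $x$, on the event $W=w$, is at most

$$4\cdot2^{g-H}\,E\Bigl[\frac{\mathbf 1\{x\in C_w\}}{\operatorname{vol}C_w}\Bigr]=O\bigl(\Pr[x\in C_w]^{1/2}\bigr).$$

Here we used the Cauchy–Schwarz inequality and (2) with $p=-2$. Take $w=w(x)$ and integrate over $x$. It now suffices to prove that

$$\Pr[x\in C_w]=O(H^{-1/4})\quad\text{for every fixed }x\text{ and every good }w. \tag{7}$$

*Step 3: anticoncentration.* Let $\theta_t$ be the split fraction at height $t$ on the path to $w$. For $t\in J$, generate $\theta_t$ by drawing two independent copies and letting a fair coin select the smaller or the larger. Call this coin *wide* if the copies differ by at least $\gamma2^{-t/2}$. By the bound on the density of $\theta_t$, a small constant $\gamma>0$ makes each coin wide with probability at least $1/2$, independently of the others.

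By (1) and the Chernoff bound, the following hold except with probability $O(2^{-g})+e^{-\Omega(H)}$:

- at least $H/80$ coins are wide;
- every fraction on the path, including both copies where there are two, is within $2^{-t/4}$ of $1/2$.

Fix such an outcome of everything except the wide coins, which remain independent and fair. Since $g$ is large, every fraction lies in $[\frac14,\frac34]$. Every product of factors $2\varphi$ along the path lies in $[\frac12,2]$, whatever the coins show.

Let $L$ be the lower face of $C_w$ on axis 1. The side of $C_w$ on this axis is at most $2\cdot2^{-c_H}$, so $x\in C_w$ implies

$$x_1-2\cdot2^{-c_H}\le L\le x_1. \tag{8}$$

Fix $t\in J$. Let $Y\in[0,1]$ be the relative position of $L$ in the son that the path enters from height $t$. It depends only on lower heights. The relative position of $L$ in the node of height $t$ is $\theta_tY$ after a left turn, and $\theta_t+(1-\theta_t)Y$ after a right turn. The next turn on axis 1 goes the other way, so $Y\ge\frac14$ in the first case and $1-Y\ge\frac14$ in the second. The node of height $t$ has side at least $\frac12 2^{c_t-c_H}$ on axis 1. Thus $L$ is affine in $\theta_t$, with slope at least $\frac18 2^{c_t-c_H}$.

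By (6), changing one wide coin from "smaller" to "larger" increases $L$ by at least

$$\tfrac{\gamma}{8}\,2^{c_t-t/2-c_H}\ge\tfrac{\gamma}{8}\,2^{-g/2}\,2^{-c_H}.$$

Identify an outcome of the wide coins with the set of those that show "larger". Among the outcomes satisfying (8), every chain under inclusion then has $O(2^{g/2})$ members.

We now use Erdős's approach to the Littlewood–Offord problem [13]. By his theorem, a family of subsets of an $m$-set whose chains have at most $r$ members has size at most $r\binom{m}{\lfloor m/2\rfloor}\le r2^m/\sqrt m$. So (8) has conditional probability $O(2^{g/2}/\sqrt H)$. Since $2^g=\Theta(\sqrt H)$, this proves (7). ∎

Next we allow an index. The device of solving many instances at once is borrowed from time–space lower bounds; see, for example, [14].

**Lemma 5.** *Play the game on the whole table, with $T$ probes and a free index of $B\ge1$ bits. For every height $G$, the winning probability is at most $2\eta$, where*

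$$\eta=\pi(G,T)+2^{-G}+B(T+1)2^{G+1}/n .$$

*Proof.* We may take the algorithm to be deterministic. For each value $\alpha$ of the index, let $p_\alpha$ be the fraction of the samples that it finds when it is given $\alpha$. By Jensen's inequality, the $B$th power of the winning probability is at most $\sum_\alpha E[p_\alpha^B]$. It therefore suffices to show that $E[p_\alpha^B]\le\eta^B$ for each of the $2^B$ values.

This moment is the probability of winning $B$ successive games on the same table, with independent targets and with $\alpha$ fixed. Reveal all pivots above height $G$ at the start. After each game, reveal the contents of every node of height $G$ that was probed or that owned the target. The revealed information determines the outcomes so far. Given this information, the unrevealed nodes still hold independent uniform samples.

The next target lies above height $G$ with probability at most $2^{-G}$. It lies in a revealed node with probability at most $B(T+1)2^{G+1}/n$. Otherwise, condition on its node and on everything outside that node. The game is then won with probability at most $\pi(G,T)$. So each game is won with conditional probability at most $\eta$. ∎

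*Proof of Theorem 2.* We may assume that $s$ is large. Put $G=\lfloor(\log s)/(2d)\rfloor$. In the block schedule, the lowest $G$ heights then use a single axis.

Starting from $G_0=G$, iterate the appropriate map $H\mapsto g$ of Lemma 4 to obtain $G_1,G_2,\dots$. Let $T_0$ be the number of terms that exceed $H_*$. Then $T_0\ge\log^* s-O(1)$ in case (a), and $T_0\ge\frac12\log\log s-O(1)$ in case (b). Each of these terms is at least twice the next. For $0\le l\le T_0$, Lemma 4 therefore gives

$$\pi(G,T_0-l)\le\sum_{i<T_0-l}O(G_i^{-1/8})=O(2^{-l/8}).$$

Apply Lemma 5 with $B=\lceil n/s\rceil$. Since $s\ge2^{2G}$ and $l\le T_0\le G$, its other two terms are $O(G2^{-G})=O(2^{-l/8})$. Thus the game on the whole table is won with $T_0-l$ probes with probability $O(2^{-l/8})$, even with the index.

Now take a nearest neighbor algorithm, and let $P_l$ be the probability that it probes the nearest neighbor of $q$ within $T_0-l$ probes. Put $r=((l+1)/n)^{1/d}$, and let $V=O((l+1)/n)$ be the volume of a ball of radius $r$. The nearest neighbor is farther than $r$ from $q$ with probability $e^{-\Omega(l+1)}$.

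The remaining part of $P_l$ is at most the expected number of samples within distance $r$ of $q$ that the algorithm probes in that time. This expectation equals $nV$ times the winning probability of the following strategy. Given $X$, choose $q$ uniformly within distance $r$ of $X$, give up if $q$ is outside the unit cube, and otherwise run the algorithm on $q$. Hence

$$P_l\le e^{-\Omega(l+1)}+O\bigl((l+1)2^{-l/8}\bigr).$$

The expected number of probes is at least $T_0-\sum_{l=1}^{T_0}P_l=T_0-O(1)$. ∎

## IV. Unknown Densities and Conclusions

Theorem 2 concerns tables ordered by median splits. The next result shows that some restriction on the order is unavoidable. It also removes the assumption of uniformity.

**Theorem 3.** *For every fixed $d\ge1$, the training samples can be arranged in a table of $n$ entries, with $O(1)$ additional words of $O(\log n)$ bits, so that the following holds. If the training and test samples are independent with any common density $f$ on $[0,1]^d$, then the $k$ nearest neighbors are found exactly in expected time $O(k\int f^2)$. Neither the preprocessing nor the search is given $f$.*

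*Proof.* We may assume that $n$ is large. Divide the cube into $p^d$ equal buckets, where $p=\lceil n^{1/d}\rceil$, and number them. Let $D$ be the number of occupied buckets.

*Preprocessing:* Choose one *representative* sample from each occupied bucket. Write the representatives $y_1,\dots,y_D$ in bucket order, followed by all other samples in bucket order.

The *directory* consists of two bit strings. One marks the occupied buckets, and the other gives in unary the number of further samples in each bucket. A string of $O(n)$ bits can be stored in $O(n)$ bits, auxiliary tables included, so that rank and select queries take constant time [15]. Given a bucket, the directory thus yields in constant time the rank of its representative and the positions of its other samples.

We hide the directory by exchanging pairs of representatives, adapting ideas of [9] and [10]. Take a prime $R\in[n^{1/4},2n^{1/4}]$. Write the directory as symbols $e_1,\dots,e_m\in\mathbb Z_R$ of $\lfloor\log R\rfloor$ bits each, padded so that $m=\Theta(n/\log n)$.

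If $D<5m$, we simply sort the table by bucket number and find buckets by binary search. Suppose that $D\ge5m$.

Let $\psi_1$ and $\psi_2$ be random affine forms over $\mathbb Z_R$ in the $O(1)$ base-$R$ digits of their arguments. Each has pairwise independent uniform values. For a residue $e$, define:

- its *supply*, the number of $i\in(m,D]$ with $\psi_1(\text{bucket of }y_i)=e$;
- its *demand*, the number of $u\le m$ with $e_u+\psi_2(u)=e$.

The supply has mean at least $4m/R$, and the demand has mean $m/R$. Each has variance at most its mean. By Chebyshev's inequality, every supply is at least $2m/R$ and every demand is at most $2m/R$, except with probability $2R^2/m<1/2$. We repeat the choice until this holds, and store the coefficients in the additional words.

Now give each $u\le m$ a distinct partner $u'\in(m,D]$ with $\psi_1(\text{bucket of }y_{u'})=e_u+\psi_2(u)$, and exchange $y_u$ with $y_{u'}$. Then

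$$e_u=\psi_1(\text{bucket of }A[u])-\psi_2(u),$$

so any word of the directory can be read with $O(1)$ probes.

To retrieve $y_i$, read $A[i]$ and ask the directory for the rank $j$ of its bucket. Then $A[i]=y_j$. Because the exchanges are disjoint, $A[j]=y_i$. Hence a bucket with $N$ samples can be listed in $O(1+N)$ time.

*Searching:* We use the spiral search of [4]. Give each bucket and each sample the key $\lceil p\cdot\operatorname{dist}(q,\cdot)\rceil$. Organize the buckets in a tree rooted at the bucket of $q$: the parent of a bucket is obtained by moving its first differing coordinate one step toward the root. Keys do not decrease from a bucket to its sons or to its samples, and they increase by $O(1)$.

Starting with the root, process the keys $0,1,2,\dots$ in rounds, using a queue for each pending key. Processing a bucket means listing it and queuing its sons and samples. Stop after the first round by which $k$ samples have left the queues, and select the nearest $k$ of those samples.

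Let $r_q$ be the distance from $q$ to its $k$th neighbor. Every listed bucket is within $r_q+1/p$ of $q$. The segment from $q$ to that neighbor meets $\Omega(1+pr_q)$ listed buckets, which pays for the rounds. The time is therefore proportional to the total cost of listing.

*Analysis:* Let $Z$ consist of the training samples and $q$. By exchangeability, we may average over the $n+1$ choices of the test sample $z\in Z$. Let $N_C$ be the number of points of $Z$ in bucket $C$, and put $\chi=\sum_CN_C^2/(n+1)\ge1$.

We bound the number $\nu_C$ of points $z$ whose search lists $C$, using Stone's cone argument [16]. Let $o$ be the center of $C$, and put $\kappa=(\sqrt d+1)/p$. If $z$ lists $C$, then $r_z\ge|z-o|-\kappa$. Cover space by $O(1)$ cones with apex $o$ and angular diameter at most $30^\circ$. If $z'$ lies in the same cone as $z$, and $3\kappa\le|z'-o|\le|z-o|$, then

$$|z-z'|\le|z-o|-(\cos30^\circ-\sin30^\circ)\,|z'-o|<|z-o|-\kappa\le r_z .$$

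Fewer than $k$ other points are closer to $z$ than $r_z$. So each cone contains at most $k$ points that list $C$ and lie at distance at least $3\kappa$ from $o$. The points closer to $o$ lie in $O(1)$ buckets around $C$. Using $2N_CN_{C'}\le N_C^2+N_{C'}^2$, we obtain

$$\sum_C\nu_C=O(kn),\qquad\sum_C\nu_CN_C=O(kn+\chi n).$$

Binary search is used only if $D<5m$. In that case $\sum_CN_C^2\ge n^2/D=\Omega(n\log n)$, so $\log n=O(\chi)$. In either case, listing $C$ costs $O(\chi+N_C)$, and the average search time is $O(k\chi)$. Finally, by the Cauchy–Schwarz inequality,

$$E[\chi]=1+n\sum_C\Bigl(\int_Cf\Bigr)^2\le1+np^{-d}\int f^2\le2\int f^2. \qquad ∎$$

In conclusion, constant expected search time in a fixed dimension does not require a separate index. For uniform samples and $d\ge3$, an ordered partition achieves it by itself if the axes are used in rotation. If they are used one after another, a linear number of index bits is necessary. In the plane, no fixed schedule avoids $\log^* n-O(1)$ probes without an index. A table that encodes its own directory attains constant expected time in every fixed dimension, for every square-integrable density on the cube.

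The constants in our upper bounds grow at least exponentially with $d$, and we have run no simulations. We leave open whether the planar lower bound persists when the splitting axes may depend on the samples.
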